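\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{A Converse of Calder\'on's Theorem\\ for Linearly Structured Biquadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L$ be a linear space of real symmetric $m\times m$ matrices that contains a positive definite matrix. A biquadratic form $P(x,y)$ has structure $L$ if the matrix of $P(\cdot,y)$ lies in $L$ for every $y$. We call $L$ an SOS structure if every positive semi-definite (PSD) form with structure $L$, in any number of $y$-variables, is a sum of squares (SOS). We prove that if the determinant is irreducible on $L$, then $L$ is an SOS structure if and only if $m\le2$. More generally, if $\dim L\ge 2$ and the PSD cone of $L$ has irreducible algebraic boundary, then $L$ is an SOS structure if and only if this cone is a three-dimensional circular cone. For $\dim L=3$ the obstruction is global, and comes from the monodromy of the tangent lines of a plane curve. Indeed, near a regular boundary point of the cone, PSD implies SOS for any number of $y$-variables exactly when the irreducible equation of the boundary there involves at most three linear forms. For reducible boundaries we obtain a splitting theorem and new SOS structures, but not a full classification. The irreducible forms that occur in the boundary of some SOS structure are precisely the hyperbolic forms in at most three variables.

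\medskip
\textbf{Keywords.} Biquadratic forms, sum-of-squares, positive semi-definiteness, spectrahedra, hyperbolic curves.

\medskip
\textbf{AMS subject classifications.} 11E25, 14P10, 15A69, 47A56, 90C22.
\end{abstract}

\section{Introduction}

Since Hilbert \cite{Hi88}, it has been known that a positive semi-definite (PSD) form is a sum of squares (SOS) only in exceptional formats. For a biquadratic form
\[
P(x,y)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}x_ix_ky_jy_l,
\]
the exceptional formats are those with $\min(m,n)\le2$. Calder\'on \cite{Ca73} proved that PSD implies SOS in these formats, and Choi \cite{Ch75} found a $3\times3$ counterexample.

Structure can restore the implication. Xu, Cui and Qi \cite{XCQ25} proved it for forms that are invariant under all permutations of $x$ and all permutations of $y$, and asked which other structured PSD biquadratic forms are SOS. In \cite{QCX26} they showed that symmetry in $x$ alone is enough, and described the characterization of such structures as an open problem.

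That theorem and Calder\'on's have a common shape. Both confine the matrix of $P(\cdot,y)$ to a linear space $L$, and both hold for every $n$. In the first, $L$ is spanned by the identity and the all-ones matrix. In the second, $L$ consists of all symmetric $2\times2$ matrices. We call a space with this property an \textbf{SOS structure}, and we ask: \textbf{which linear spaces are SOS structures?}

We assume that $L$ contains a positive definite matrix, and we write $K$ for its cone of PSD matrices. The irreducible factors of $\det|_L$ that vanish on an open part of $\partial K$ are the \textbf{boundary factors}. Our results are as follows.
\begin{enumerate}
\item If $\dim L\ge2$ and there is only one boundary factor, then \textbf{$L$ is an SOS structure if and only if $K$ is a three-dimensional circular cone} (Theorem \ref{thm:main}). In particular, a space with irreducible determinant is an SOS structure if and only if $m\le2$. A generic space is one if and only if $m\le2$ or $\dim L\le2$ (Corollary \ref{cor:generic}).
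\item Near a regular point of $\partial K$, \textbf{PSD implies SOS for every $n$ if and only if the boundary factor there is a polynomial in at most three linear forms} (Theorem \ref{thm:local}).
\item The boundary factors of SOS structures are exactly the irreducible hyperbolic forms in at most three variables (Theorem \ref{thm:factors}). In particular, there are SOS structures that do not reduce to blocks of size at most two.
\item If every factor of $\det|_L$ is a boundary factor, then an SOS structure splits into diagonal blocks, one for each factor (Theorem \ref{thm:split}).
\end{enumerate}

The difficult case of the first result is $\dim L=3$. By the second result, no argument confined to a neighborhood of a regular boundary point can settle it. Our counterexamples are built from two complex tangent lines of the boundary curve that meet inside $K$. The number $n$ at which they occur depends on $L$ and is not explicit.

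The closest earlier results are those of \cite{Ca73,Ch75,XCQ25,QCX26}. The classification of Blekherman, Smith and Velasco \cite{BSV16} concerns all quadratic forms on a variety, and does not apply to the subspaces considered here. The negative half of Theorem \ref{thm:local} uses a rescaling argument of the kind employed by Scheiderer \cite{Sc18} and Fawzi \cite{Fa21}. We credit other borrowed techniques where they are used.

Section 2 describes the boundary of $K$, and Section 3 proves the local theorem. Section 4 constructs the global obstruction. Section 5 derives the classification results, and Section 6 records what remains open.

We write $\Sy^m$ for the real symmetric $m\times m$ matrices and $\|\cdot\|$ for the operator norm. Complex inner products are antilinear in the first argument. For a function $g$ of one variable, $g[s,t]=(g(s)-g(t))/(s-t)$.

\section{Linear Structures and Their PSD Cones}

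\subsection{SOS Structures}

\begin{Def}
A \textbf{structure} is a linear subspace $L\subset\Sy^m$ that contains a positive definite matrix. Its \textbf{cone} is $K=\{\xi\in L:\xi\succeq0\}$. A biquadratic form \textbf{has structure $L$} if
\[
P(x,y)=x^\top b(y)x
\]
for a quadratic map $b:\R^n\to L$. We call $L$ an \textbf{SOS structure} if, for every $n$, each PSD form with structure $L$ is a sum of squares of bilinear forms.
\end{Def}

Thus $P$ is PSD exactly when $b(\R^n)\subset K$. A structure contained in an SOS structure is again an SOS structure. The property is invariant under congruence, so \emph{we assume that $I\in L$}. A cone is \textbf{circular} if it is linearly isomorphic to the PSD cone of $\Sy^2$.

\begin{Prop}\label{prop:easy}
$L$ is an SOS structure in each of the following cases:
\begin{enumerate}
\item[(i)] $L$ is congruent to a space of block diagonal matrices with blocks of size at most two;
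\item[(ii)] $\dim L\le2$;
\item[(iii)] $K$ is circular.
\end{enumerate}
\end{Prop}

\begin{proof}
For (i), apply Calder\'on's theorem to each block. In case (ii), $L$ can be diagonalized. For (iii), let $\Phi:\Sy^2\to L$ be an isomorphism that maps the PSD cone onto $K$. By Calder\'on's theorem, $x^\top\Phi(uu^\top)x=\sum_j(u^\top V_jx)^2$ for some $2\times m$ matrices $V_j$. Hence $\Phi(Z)=\sum_jV_j^\top ZV_j$, and
\[
P(x,y)=\sum_j (V_jx)^\top\,\Phi^{-1}(b(y))\,(V_jx).
\]
If $P$ is PSD, each summand is SOS by Calder\'on's theorem again.
\end{proof}

\subsection{Regular Boundary Points}

From now on $\dim L\ge2$. A point $\xi\in\partial K$ is \textbf{regular} if it is a nonsingular point of the reduced hypersurface $\det|_L=0$. Regular points are dense in $\partial K$. Exactly one irreducible factor $f$ of $\det|_L$ vanishes at a regular point. The factors that arise in this way are the \textbf{boundary factors}. Such an $f$ is irreducible over $\C$, and the nearby points of $\partial K$ are Zariski dense in $\{f=0\}$. We call $f$ \textbf{ternary} if it is a polynomial in at most three linear forms on $L$.

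Let $\xi$ be regular. Then $t\mapsto f(\xi+tI)$ has a simple root at $0$. Otherwise, perturbing $\xi$ in a direction in which $df(\xi)\ne0$ would give a symmetric matrix with nonreal eigenvalues. So near $\xi$ the smallest eigenvalue $\lambda$ has constant multiplicity, equal to the exponent of $f$ in $\det|_L$. Both $\lambda$ and its eigenspace are therefore analytic near $\xi$.

For $\eta\in L$ put $\tilde\eta=\eta-d\lambda(\eta)I$. Let $\xi^+$ be the Moore--Penrose inverse of $\xi$. Differentiating the eigenvalue equation (see \cite{Ka76}) shows that, for every unit vector $x\in\ker\xi$,
\begin{equation}\label{eq:pert}
d\lambda(\eta)=x^\top\eta x,\qquad \tilde\eta x\in\operatorname{range}\xi,\qquad
h_\xi(\eta,\eta'):=-\tfrac12d^2\lambda(\eta,\eta')=(\tilde\eta x)^\top\xi^+(\tilde\eta'x).
\end{equation}
The form $h_\xi$ is PSD. Its kernel is $\{\eta:\tilde\eta x=0\}$, which contains $I$ and $\xi$.

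If $h_\xi=0$, then every $x\in\ker\xi$ is an eigenvector of every $\eta\in L$, with eigenvalue $d\lambda(\eta)$. In that case $f$ is a multiple of $d\lambda$. Conversely, $h_\xi=0$ when $f$ is linear.

\subsection{Ternary Boundary Factors}

Suppose that $h_\xi$ has rank one at all points of $\partial K$ near a regular point $\xi_0$. Take an analytic curve $\xi(t)$ in $\partial K$ with $\xi(0)=\xi_0$ and $h_{\xi_0}(\xi'(0),\xi'(0))\ne0$. Put
\[
\gamma(t)=d\lambda(\xi(t))\in L^*.
\]
Then $\gamma(t)(I)=1$, and $\gamma'(t)=-2h_{\xi(t)}(\xi'(t),\cdot)\ne0$ for small $t$. Thus $\gamma$ and $\gamma'$ are independent, and $\ker\gamma'(t)=\ker h_{\xi(t)}$. From \eqref{eq:pert} we get
\begin{gather}
x^\top\eta x=\gamma(t)(\eta)\,x^\top x\quad\text{for }x\in\ker\xi(t),\label{eq:val}\\
\gamma(t)(\eta)=\gamma'(t)(\eta)=0\ \Longrightarrow\ \eta\,\ker\xi(t)=0,\label{eq:rule}\\
\gamma(t)(\xi(t))=\gamma'(t)(\xi(t))=0,\qquad \gamma''(t)(\xi(t))=-\gamma'(t)(\xi'(t))>0.\label{eq:curv}
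\end{gather}
If $x(t)\ne0$ is an analytic vector in $\ker\xi(t)$, then also
\begin{equation}\label{eq:move}
\xi(t)x'(t)=-\xi'(t)x(t)\ne0 .
\end{equation}

\begin{Lem}\label{lem:ternary}
The boundary factor $f$ at a regular point $\xi_0$ is ternary if and only if $\operatorname{rank}h_\xi\le1$ for all $\xi\in\partial K$ near $\xi_0$.
\end{Lem}

\begin{proof}
We may assume that $f$ is not linear, so that $h_\xi\neq 0$. If $f$ is ternary, then $\lambda$ depends locally on three linear forms, because $f(\xi-\lambda I)=0$. In the three-dimensional quotient of $L$ that they define, $\xi$ and $I$ are independent and lie in the kernel of $h_\xi$. So the rank is one.

Conversely, suppose that the rank is one near $\xi_0$. Choose an analytic unit vector $x(t)\in\ker\xi(t)$, and define $a(s,t)\in L^*$ by $a(s,t)(\eta)=x(s)^\top\eta x(t)$. By \eqref{eq:rule},
\[
a(s,t)=\alpha(s,t)\gamma(t)+\beta(s,t)\gamma'(t)
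\]
with analytic $\alpha$ and $\beta$. Since $a$ is symmetric and $\gamma(t)=a(t,t)$, we have $\gamma'''=2a_{sss}+6a_{sst}$ on the diagonal. The right side is an analytic combination of $\gamma,\gamma',\gamma''$. Hence $\gamma(t)$ stays in the span of $\gamma(0),\gamma'(0),\gamma''(0)$.

Let $\eta$ annihilate this span. By the constant rank theorem, the values of $d\lambda$ near $\xi_0$ are the functionals $\gamma(t)$. So the derivative $D_\eta f$ vanishes on $\partial K$ near $\xi_0$. It is then divisible by $f$, and hence is zero. Thus $f$ is ternary.
\end{proof}

\section{Sums of Squares Near a Regular Boundary Point}

\begin{Thm}\label{thm:local}
Let $\xi_0\in\partial K$ be regular, with boundary factor $f$. Consider the forms $P=x^\top b(y)x$ with structure $L$ that satisfy
\begin{equation}\label{eq:near}
\|b(y)-\xi_0\|\le\delta\quad\text{for all unit vectors }y\in\R^n.
\end{equation}
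\begin{enumerate}
\item[(i)] If $f$ is ternary, there is $\delta>0$, independent of $n$, such that every such PSD form is SOS.
\item[(ii)] If $f$ is not ternary, then for every $\delta>0$ some such PSD form with $n=4$ is not SOS.
\end{enumerate}
\end{Thm}

\subsection{Nonternary Factors}

We need one explicit form. Examples of this kind go back to Woronowicz \cite{Wo76}; see also \cite{Hd08}. We use the edge-state method of \cite{LKCH00}.

\begin{Lem}\label{lem:example}
There are quadratic forms $a_1,a_2,a_3$ on $\R^4$ such that
\[
P_0(x,y)=|y|^2(x_1^2+x_2^2)-2x_0\bigl(a_1(y)x_1+a_2(y)x_2\bigr)+a_3(y)x_0^2
\]
is positive for $x\ne0$, $y\ne0$, and is not SOS.
\end{Lem}

\begin{proof}
Let $G$ be the sum of the squares of the six bilinear forms
\begin{gather*}
(x_1-x_0)y_1,\qquad x_2y_1-x_0y_2,\qquad x_1y_4,\qquad x_2y_4-x_0y_3,\\
x_1y_2+x_2y_3-x_0(2y_2+y_4),\qquad x_1y_3-x_2y_2+x_0(y_1+y_3).
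\end{gather*}
At $x_0=0$ we have $G=(x_1^2+x_2^2)|y|^2$. Suppose that $x_0=1$ and $G=0$. If $x_1\ne1$, the first two forms give $y_1=y_2=0$. If $x_1\ne0$, the next two give $y_3=y_4=0$. When $x_1\in\{0,1\}$, the last two forms make the remaining coordinates vanish. So $G>0$ for $x,y\ne0$.

Assign a vector $w_{ij}\in\R^5$ to $x_iy_j$ as follows, with $j=1,\dots,4$:
\[
(w_{0j})=(e_1,e_2,e_3,e_4),\quad (w_{1j})=(e_1,\,e_2+e_5,\,0,\,0),\quad (w_{2j})=(e_2,\,e_1+e_3,\,e_2+e_4-e_5,\,e_3).
\]
One checks that $\langle w_{ij},w_{kl}\rangle=\langle w_{il},w_{kj}\rangle$. Hence $\Lambda(x_iy_jx_ky_l)=\langle w_{ij},w_{kl}\rangle$ defines a linear functional that is nonnegative on squares. All six bilinear forms are sent to the zero vector, so $\Lambda(G)=0$. On the other hand, $\Lambda(|x|^2|y|^2)>0$. For small $\varepsilon>0$, take $P_0=(G-\varepsilon|x|^2|y|^2)/(1-\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}(ii)]
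By Lemma \ref{lem:ternary}, there are regular points $\xi$ arbitrarily close to $\xi_0$ with $\operatorname{rank}h_\xi\ge2$. Choose $\eta_1,\eta_2\in L$ with $d\lambda(\eta_i)=0$ and $h_\xi(\eta_i,\eta_j)=\delta_{ij}$. Put
\[
b_\varepsilon(y)=|y|^2\xi+\varepsilon\bigl(a_1(y)\eta_1+a_2(y)\eta_2\bigr)+\varepsilon^2a_3(y)I .
\]
For unit $y$, we have $\lambda(b_\varepsilon(y))=\varepsilon^2(a_3-a_1^2-a_2^2)+O(\varepsilon^3)$. This is positive for small $\varepsilon$ by Lemma \ref{lem:example}. So $P_\varepsilon=x^\top b_\varepsilon(y)x$ is PSD.

Take a unit vector $v\in\ker\xi$ and set $v_i=-\xi^+\eta_iv$. By \eqref{eq:pert}, $v_i^\top\xi v_j=\delta_{ij}$ and $v^\top\eta_iv_j=-\delta_{ij}$. Therefore
\[
\varepsilon^{-2}P_\varepsilon\bigl(x_0v+\varepsilon x_1v_1+\varepsilon x_2v_2,\;y\bigr)\longrightarrow P_0(x,y)\qquad(\varepsilon\to0).
\]
The SOS cone is closed, so $P_\varepsilon$ is not SOS for small $\varepsilon$.
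\end{proof}

\subsection{A Matrix Root}

The next lemma is a variant, uniform in $n$, of known preparation and factorization theorems for matrix functions \cite{De93,Ma88}. We use the following classical fact \cite{GLR82}. If $Q_0,Q_1$ are Hermitian and $t^2I+tQ_1+Q_0\succeq0$ for all real $t$, then this polynomial equals $(tI-Y^*)(tI-Y)$ for some complex matrix $Y$.

For a matrix series $R(t)=\sum R_jt^j$, put $\|R\|_\rho=\sum\|R_j\|\rho^j$ and $R^*(t)=\sum R_j^*t^j$.

\begin{Lem}\label{lem:root}
Fix $\rho>0$. Let $\Psi$ be a series with coefficients in $\Sy^n$, and suppose that $t^2I+\Psi(t)\succeq0$ on $[-\rho,\rho]$. If $\|\Psi\|_\rho$ is small enough, there are a series $R$ with $\|R\|_\rho<\infty$ and a complex matrix $X$ such that
\[
t^2I+\Psi(t)=R^*(t)R(t),\qquad \sum_jR_jX^j=0,\qquad \|X\|=O(\|\Psi\|_\rho^{1/2}).
\]
The smallness threshold and the implied constant depend only on $\rho$.
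\end{Lem}

\begin{proof}
We first solve
\[
V(t)\,(t^2I+tQ_1+Q_0)\,V(t)=t^2I+\Psi(t),\qquad V=I+W,
\]
for $Q_0,Q_1\in\Sy^n$ and a series $W$ with coefficients in $\Sy^n$. The part of the equation that is linear in the unknowns is $2t^2W+tQ_1+Q_0$. This is an isomorphism onto the series with symmetric coefficients, with bounds depending only on $\rho$. The other terms have degree two or three in the unknowns. The contraction principle gives a solution of norm $O(\|\Psi\|_\rho)$.

The quadratic $t^2I+tQ_1+Q_0$ is PSD on $[-\rho,\rho]$ because $V$ is invertible there. It is PSD for $|t|\ge\rho$ because $Q_0$ and $Q_1$ are small. Write it as $(tI-Y^*)(tI-Y)$, so that $\|Y\|^2=\|Q_0\|$. Put $R(t)=(tI-Y)V(t)$.

With $V(X)=\sum V_jX^j$, we have $\sum R_jX^j=V(X)X-YV(X)$. We may assume that $\|W\|_\rho\le1/3$ and $2\|Y\|\le\rho$. Then $X\mapsto V(X)^{-1}YV(X)$ maps the ball $\|X\|\le2\|Y\|$ continuously into itself. Brouwer's theorem gives the required $X$.
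\end{proof}

\subsection{Ternary Factors}

\begin{proof}[Proof of Theorem \ref{thm:local}(i)]
Choose orthonormal coordinates $x=(u,z)\in\R^k\times\R^{m-k}$ in which $\xi_0=\diag(0,H_0)$ with $H_0\succ0$. Let $\eta_1,\dots,\eta_d$ be a basis of $L$, and write
\[
\xi_0=\sum_ic_i\eta_i,\qquad b(y)=\sum_i(y^\top F_iy)\,\eta_i,\qquad F_i\in\Sy^n .
\]
By \eqref{eq:near}, $F_i=c_iI+O(\delta)$ in operator norm. All constants below are independent of $n$.

If $f$ is linear, then every $\eta\in L$ has the form $\diag(d\lambda(\eta)I,H(\eta))$. So $P$ is the sum of $|u|^2d\lambda(b(y))$, which is SOS, and a form with the positive definite Gram matrix $H_0\otimes I+O(\delta)$.

Now let $f$ be nonlinear. Take $\xi(t)$ and $\gamma(t)$ as in Section 2.3. Write $\ker\xi(t)=\{(u,Z(t)u)\}$ with $Z$ analytic and $Z(0)=0$. By \eqref{eq:move}, $Z'(0)$ is injective. Define $\Pi(t)x=z-Z(t)u$.

\medskip
\emph{Step 1: an identity in two parameters.} We claim that there are real analytic matrix functions $U_\eta$, $E_1$, $E_2$ of $(s,t)$ near $(0,0)$, with $U_\eta$ linear in $\eta\in L$, such that
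\begin{equation}\label{eq:ident}
x^\top\eta x=(\Pi(s)x)^\top U_\eta(s,t)\,\Pi(t)x+\gamma(t)(\eta)\,x^\top E_1x+\gamma[s,t](\eta)\,x^\top E_2x .
\end{equation}
Moreover, the symmetric part of $U_{\xi_0}(0,0)$ is $H_0$.

The functionals $\gamma(t)$ and $\gamma[s,t]$ are independent. Choose analytic $E_1,E_2\in L$ dual to them, and put
\[
\theta=\eta-\gamma(t)(\eta)E_1-\gamma[s,t](\eta)E_2 .
\]
Both functionals annihilate $\theta$, and hence so does $\gamma(s)$. Let $H$ be the lower right block of $\theta$. The quadratic form
\[
q(x)=x^\top\theta x-(\Pi(s)x)^\top H\,\Pi(t)x
\]
has no term quadratic in $z$. By \eqref{eq:val} it vanishes on $\ker\xi(s)$. So $q(x)=(\Pi(s)x)^\top Bu$ for an analytic matrix $B(s,t)$.

When $s=t$, \eqref{eq:rule} shows that the gradient of $q$ vanishes on $\ker\xi(t)$. Hence $B=(t-s)B_1$ with $B_1$ analytic. The form $q$ also vanishes on $\ker\xi(t)$. With $D=Z[s,t]$, this says that $D^\top B_1$ is skew-symmetric. Put $D^+=(D^\top D)^{-1}D^\top$ and
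\[
J=(D^+)^\top B_1^\top-B_1D^++(D^+)^\top D^\top B_1D^+ .
\]
Then $J$ is skew-symmetric and $JD=-B_1$. Since $\Pi(t)x=\Pi(s)x-(t-s)Du$, we obtain
\[
(\Pi(s)x)^\top J\,\Pi(t)x=(t-s)(\Pi(s)x)^\top B_1u=q(x).
\]
So \eqref{eq:ident} holds with $U_\eta=H+J$. For $\eta=\xi_0$ and $s=t=0$, \eqref{eq:curv} gives $\theta=\xi_0$ and $H=H_0$. This proves the claim.

\medskip
\emph{Step 2: substituting a matrix for the parameters.} Put $\varphi(t)=\sum_i\gamma(t)(\eta_i)F_i$. It is PSD for small real $t$, by \eqref{eq:val} and the positivity of $P$. By \eqref{eq:curv}, $\gamma(t)(\xi_0)=t^2g(t)$ with $g(0)>0$. For a fixed small $\rho$, we thus have $\|\varphi/g-t^2I\|_\rho=O(\delta)$. Lemma \ref{lem:root} gives $\varphi=gR^*R$ and a matrix $X$ with $\sum R_jX^j=0$ and $\|X\|=O(\sqrt\delta)$.

For series with $n\times n$ coefficients define
\[
\ev\Bigl(\sum A_{\alpha\beta}s^\alpha t^\beta\Bigr)=\sum X^{*\alpha}A_{\alpha\beta}X^\beta .
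\]
This map annihilates every series of the form $A(s,t)R(t)+R^*(s)A'(s,t)$. Both $\varphi(t)$ and
\[
\varphi[s,t]=R^*(s)\,(gR)[s,t]+R^*[s,t]\,g(t)R(t)
\]
have this form. So do their products with scalar series.

Multiply \eqref{eq:ident} for $\eta=\eta_i$ by $F_i$, sum over $i$, and apply $\ev$. The last two terms disappear. Writing $\Pi=\sum\Pi_\beta t^\beta$ and $U_{\eta_i}=\sum U_{i\alpha\beta}s^\alpha t^\beta$, we find
\[
P(x,y)=(x\otimes y)^\top\widehat\Pi^*\,\widehat U\,\widehat\Pi\,(x\otimes y),\qquad
\widehat\Pi=\sum\Pi_\beta\otimes X^\beta,\quad
\widehat U=\sum U_{i\alpha\beta}\otimes X^{*\alpha}F_iX^\beta .
\]
Since $P$ is real, we may replace $\widehat U$ by its Hermitian part. That part is $H_0\otimes I+O(\sqrt\delta)$, which is positive definite for small $\delta$. So $P$ is a sum of squared moduli of complex bilinear forms. Taking real and imaginary parts shows that $P$ is SOS.
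\end{proof}

\section{A Global Obstruction in Dimension Three}

Throughout this section $\dim L=3$. We put
\[
K^\circ=\{\ell\in L:\ell\succ0,\ \tr\ell=1\},\qquad W=\{\omega\in L^*:\omega\ge0\text{ on }K,\ \omega(I)=1\}.
\]
The set $W$ is a planar convex body. Fix a determinant on $L^*$, and define $\omega'\times\omega''\in L$ by $\omega(\omega'\times\omega'')=\det(\omega,\omega',\omega'')$. We extend this notation to complex vectors.

\subsection{Tangent Lines Through an Interior Point}

Fix one or two boundary factors of degree at least two. Let $C$ be the disjoint union of the normalizations of the complex projective curves that they define. It carries a conjugation $p\mapsto\bar p$. A point $p\in C$ on the factor $f$ determines a point $\xi(p)$ of the curve and a tangent line
\[
\gamma(p)=df(\xi(p))/D_If(\xi(p)).
\]
The function $\gamma$ is meromorphic, and it agrees with $d\lambda$ at regular points of $\partial K$. By the biduality theorem \cite{GKZ94}, $[\gamma]$ maps each component of $C$ birationally onto its dual curve. The tangent of the dual curve at $[\gamma(p)]$ corresponds to $\xi(p)$.

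On each component fix a \textbf{kernel section}. By this we mean a nonzero meromorphic vector $x(p)\in\C^m$ with $\xi(p)x(p)=0$ and $x(\bar p)=\overline{x(p)}$. By Cramer's rule, every kernel vector at a regular point of $\partial K$ is a value of some kernel section. Identity \eqref{eq:val} continues analytically to $C$. In particular, $\gamma(p)\in W$ for all real $p$.

Call $p$ \textbf{ordinary} if all of the following hold:
\begin{itemize}
\item $\xi(p)$ is a nonsingular point of the reduced curve $\det|_L=0$;
\item $\gamma$ and $x$ are finite at $p$;
\item $[\gamma]$ is an immersion at $p$, and no other point of $C$ has the same tangent line.
\end{itemize}
All but finitely many points are ordinary. A real ordinary point $t$ is \textbf{good} if $\xi(t)$ represents a ray of $\partial K$. Near a good point, Section 2.3 applies, and $\gamma(t)$ is the only element of $W$ that vanishes on $\xi(t)$. The real points near $t$ are good, and $\gamma$ maps them onto an open arc of the Jordan curve $\partial W$.

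A \textbf{root} of $\ell\in L\setminus\{0\}$ is a point $s\in C$ whose tangent line passes through $\ell$. On each component, the number of roots, counted with multiplicity, is the degree of the dual curve. Let $\Omega$ be the set of all roots of elements of $K^\circ$.

\begin{Lem}\label{lem:cover}
\begin{enumerate}
\item[(i)] The set $\Omega$ is open. Each $s\in\Omega$ is nonreal and is a root of exactly one element $\pi(s)\in K^\circ$. No component of $\Omega$ meets its conjugate.
\item[(ii)] The set $\Sigma$ of images under $\pi$ of the nonordinary points of $\Omega$ is finite. The map $\pi:\Omega'\to K^\circ\setminus\Sigma$, where $\Omega'=\Omega\setminus\pi^{-1}(\Sigma)$, is a finite covering.
\item[(iii)] All nonreal points sufficiently close to a good point lie in $\Omega'$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Let $s$ be a root of $\ell\in K^\circ$. It is not real, since every element of $W$ is positive on $\ell$.

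We show that its tangent line is not real either. Let $\psi:C\to\mathbb P^1$ be the projection from $\ell$. A real line through the positive definite matrix $\ell$ meets $\det=0$ only in real points. So all but finitely many points of $\psi^{-1}(\mathbb P^1(\R))$ are real. Since $\psi$ is an open map, this set has no isolated points, and therefore all of its points are real. If the tangent line at $s$ were real, $s$ would belong to this set.

A nonreal line has exactly one real point. Here it is represented by $i\,\gamma(\bar s)\times\gamma(s)$, computed with any nonzero representative of $[\gamma(s)]$. This proves uniqueness, continuity of $\pi$ and openness of $\Omega$. The displayed vector lies in $K$ or in $-K$. The sign is locally constant on $\Omega$ and is reversed by conjugation. This proves the last assertion.

(ii) An ordinary point $s$ is a multiple root of $\ell$ only if $\ell$ represents $\xi(s)$. This is impossible for $\ell\succ0$. So the roots of each $\ell\in K^\circ\setminus\Sigma$ are simple, and they depend analytically on $\ell$.

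(iii) Take a local coordinate that commutes with conjugation and vanishes at the good point. Put
\begin{equation}\label{eq:u}
u(z,w)=\kappa\,\frac{\gamma(\bar z)\times\gamma(w)}{\bar z-w},
\end{equation}
where $\kappa\neq 0$ is real. This function is holomorphic in $(\bar z,w)$ and real for $z=w$. For real $r$, the vector $u(r,r)$ is a nonzero multiple of $\xi(r)$. Choose the sign of $\kappa$ so that it lies in $K$. We have
\begin{equation}\label{eq:e}
\gamma(r)\bigl(u(z,w)\bigr)=(\bar z-r)(w-r)\,e(r,z,w),\qquad e(r,r,r)>0,
\end{equation}
with $e$ analytic in $(r,\bar z,w)$. The inequality follows from \eqref{eq:curv}.

Let $z$ be small and nonreal. By \eqref{eq:e}, $\omega(u(z,z))>0$ for all $\omega\in\partial W$ near $\gamma(0)$. The remaining $\omega\in\partial W$ are uniformly positive on $u(0,0)$, and hence are positive on $u(z,z)$. So $u(z,z)$ is positive definite, and $z$ is one of its roots. Finally, $\pi^{-1}(\Sigma)$ is a finite set of nonreal points.
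\end{proof}

A component of $\Omega'$ is \textbf{principal} if it contains one of the two open halves of a small disc centered at a good point. A root is \textbf{principal} if it lies in such a component. Every component of $\Omega'$ maps onto the connected set $K^\circ\setminus\Sigma$. Thus the principal roots of $\ell$ are obtained by starting from a tangent line of $\partial K$ and continuing it along a path inside $K$.

\subsection{Two Principal Roots}

The next proposition contains the main construction. It uses Agler's hereditary functional calculus \cite{Ag82}. It also uses the principle, due to Quillen and to Catlin and D'Angelo \cite{CD96}, that a high power of a reproducing kernel turns pointwise positivity into positivity of kernels.

\begin{Prop}\label{prop:key}
Let $L$ be an SOS structure. If $s_1,s_2$ are principal roots of $\ell\in K^\circ\setminus\Sigma$ and $s_2\ne\bar s_1$, then $x(s_1)^\top\ell\,x(s_2)=0$.
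\end{Prop}

\begin{proof}
\emph{Step 1: two discs.} Join a good point $t_j$ to $s_j$ by a simple smooth arc that lies, apart from $t_j$, in the component of $s_j$. We may take $t_1\ne t_2$. By Lemma \ref{lem:cover}(i), this arc and its conjugate together form a simple arc. Take a thin, simply connected, conjugation-invariant neighborhood of it, and apply the Riemann mapping theorem.

After rescaling we obtain $\rho>1$ and injective holomorphic maps $\sigma_j$ into $C$, defined near $\{|z|\le\rho\}$ and commuting with conjugation. They send nonreal points into $\Omega'$ and real points to good points. The sets $\sigma_1([-\rho,\rho])$ and $\sigma_2([-\rho,\rho])$ are disjoint, and $s_j=\sigma_j(z_j)$ with $|z_j|<1$. Put $\gamma_j=\gamma\circ\sigma_j$ and $x_j=x\circ\sigma_j$.

Define $u^{jj}$ by \eqref{eq:u} with $\gamma_j$ in place of $\gamma$, choosing the real constant so that $u^{jj}(z_j,z_j)=\ell$. The function $u^{jj}(z,z)$ takes nonzero values in $K\cup(-K)$. By connectedness its values lie in $K$. They are positive definite when $z$ is nonreal.

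The lines $\gamma(\bar s_1)$ and $\gamma(s_2)$ are distinct, and both pass through $\ell$. So there is a complex constant $\kappa_{12}$ such that
\[
u^{12}(z,w)=\kappa_{12}\,\gamma_1(\bar z)\times\gamma_2(w)\qquad\text{satisfies}\qquad u^{12}(z_1,z_2)=\ell .
\]

\emph{Step 2: an almost normal operator.} For $N\ge2$, let $X=X_N$ act on $\mathcal H=\ell^2(\mathbb N_0)$ by $Xe_0=0$ and $Xe_k=\sqrt{k/(N+k-1)}\,e_{k-1}$. Then $\|X\|\le1$. The operator $XX^*-X^*X$ is diagonal, with entries $(N-1)/((N+k)(N+k-1))\le1/N$. For $|z|<1$, the holomorphic family
\[
y(z)=\sum_k\binom{N+k-1}{k}^{1/2}z^ke_k
\]
satisfies $Xy(z)=zy(z)$. Put $k_j=y(z_j)/\|y(z_j)\|$, and let $T$ be the rank one operator $k_1k_2^*$.

Let $g(z,w)=\sum g_{\alpha\beta}\bar z^\alpha w^\beta$ converge on a bidisc of radius greater than one. For a bounded operator $M$, put
\[
g\diamond M=\sum g_{\alpha\beta}X^{*\alpha}MX^\beta,\qquad\text{so that}\qquad
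\langle y(z),(g\diamond M)y(w)\rangle=g(z,w)\langle y(z),My(w)\rangle .
\]
Fix $0<c<1$. On $Y=\mathcal H\oplus\mathcal H$ define a bounded Hermitian form with values in $L\otimes\C$ by
\[
b(y,y')=\langle y,Fy'\rangle,\qquad
F=\begin{pmatrix}u^{11}\diamond I&c\,u^{12}\diamond T\\ c\,(u^{12}\diamond T)^*&u^{22}\diamond I\end{pmatrix}.
\]
Write $y_j(z)$ for $y(z)$ in the $j$th summand, and regard $k_j$ as a vector in that summand. Then
\begin{equation}\label{eq:close}
b(k_1,k_1)=b(k_2,k_2)=\ell,\qquad b(k_1,k_2)=c\,\ell,\qquad b(k_1-k_2,k_1-k_2)=2(1-c)\ell .
\end{equation}

\emph{Step 3: for large $N$, $b(y,y)\in K$ for all $y\in Y$.} We must show that $\omega(F)\succeq0$ for every $\omega\in\partial W$. Cover $\partial W$ by three compact sets. These are the arcs $\gamma_1([-\rho,\rho])$ and $\gamma_2([-\rho,\rho])$, and the complement of their interiors. On each set we define functions $g^{11},g^{12},g^{22}$.

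On the third set, put $g^{ij}=\omega(u^{ij})$. For $\omega=\gamma_1(r)$, put
\[
g^{11}=\frac{\omega(u^{11})}{(\bar z-r)(w-r)},\qquad g^{12}=\frac{\omega(u^{12})}{\bar z-r},\qquad g^{22}=\omega(u^{22}).
\]
These quotients are holomorphic in $(\bar z,w)$. For $\omega=\gamma_2(r)$, divide $\omega(u^{22})$ by $(\bar z-r)(w-r)$ and $\omega(u^{12})$ by $w-r$ instead. In each case
\[
\omega(F)=D^*GD,\qquad G=\begin{pmatrix}g^{11}\diamond I&c\,g^{12}\diamond T\\ c\,(g^{12}\diamond T)^*&g^{22}\diamond I\end{pmatrix},
\]
where $D$ is $I$, $\diag(X-r,I)$ or $\diag(I,X-r)$, respectively. By Step 1 and \eqref{eq:e},
\begin{equation}\label{eq:g}
g^{jj}(z,z)>0\ \text{ for }|z|\le1,\qquad |g^{12}(z_1,z_2)|^2=g^{11}(z_1,z_1)\,g^{22}(z_2,z_2).
\end{equation}

Fix $\omega$, and let $N$ vary. Pass to the $C^*$-algebra of bounded sequences of operators modulo the sequences that tend to zero in norm. There $X$ is a normal contraction. Hence $A_j=g^{jj}\diamond I$ is positive and invertible by \eqref{eq:g}.

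We have $XT=z_1T$ and $TX^*=\bar z_2T$. By normality, also $X^*T=\bar z_1T$ and $TX=z_2T$. It follows that
\[
A_1^{-1/2}\,(g^{12}\diamond T)\,A_2^{-1/2}=\frac{g^{12}(z_1,z_2)}{\sqrt{g^{11}(z_1,z_1)\,g^{22}(z_2,z_2)}}\;T ,
\]
which has norm one. Since $c<1$, the class of $G$ is positive and invertible. Thus $G$ is bounded below by a positive constant for all large $N$.

On each of the three compact sets, $G$ is norm continuous in $\omega$, uniformly in $N$. So one value of $N$ works for all $\omega$. We fix it.

\medskip
\emph{Step 4: using the SOS property.} Let $Y_0\subset Y$ be a finite-dimensional complex subspace, viewed as a real space. The form $P(x,y)=x^\top b(y,y)x$ on $\R^m\times Y_0$ is PSD and has structure $L$. Hence $P=|v(x,y)|^2$ for a real bilinear vector-valued map $v$.

The map $(v(x,y)-i\,v(x,iy))/\sqrt2$ is complex linear in $y$, and its squared norm is again $P$. It defines a semi-inner product on $\C^m\otimes Y_0$. Polarization in $x$ gives
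\begin{equation}\label{eq:polar}
\langle x\otimes y,\,x'\otimes y\rangle+\langle\bar x'\otimes y,\,\bar x\otimes y\rangle=2\,x^*b(y,y)x'\qquad(x,x'\in\C^m).
\end{equation}
In particular,
\begin{equation}\label{eq:bound}
\|x\otimes y\|^2\le2\,x^*b(y,y)x .
\end{equation}
This bound does not depend on $Y_0$. By Tychonoff's theorem, there is a semi-inner product on all of $\C^m\otimes Y$ that satisfies \eqref{eq:polar} and \eqref{eq:bound}. Pass to the associated Hilbert space.

For real $r\in(-1,1)$, the matrix $b(y_j(r),y_j(r))$ is a multiple of $\xi(\sigma_j(r))$. So $x_j(r)\otimes y_j(r)=0$ by \eqref{eq:bound}. The map $z\mapsto x_j(z)\otimes y_j(z)$ is holomorphic, again by \eqref{eq:bound}. It therefore vanishes on the unit disc. At $z=z_j$ we get
\[
x(s_1)\otimes k_1=0,\qquad x(s_2)\otimes k_2=0 .
\]
Now apply \eqref{eq:polar} with $x=\overline{x(s_2)}$, $x'=x(s_1)$ and $y=k_1$. This gives
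\[
2\,x(s_2)^\top\ell\,x(s_1)=\bigl\langle\overline{x(s_1)}\otimes k_1,\ x(s_2)\otimes(k_1-k_2)\bigr\rangle .
\]
By \eqref{eq:close} and \eqref{eq:bound},
\[
|x(s_2)^\top\ell\,x(s_1)|^2\le2(1-c)\,\bigl(x(s_1)^*\ell\,x(s_1)\bigr)\bigl(x(s_2)^*\ell\,x(s_2)\bigr).
\]
Only $c$ on the right depends on the construction. Letting $c\to1$ completes the proof.
\end{proof}

\begin{Cor}\label{cor:orth}
Let $L$ be an SOS structure. Suppose that some $\ell\in K^\circ\setminus\Sigma$ has principal roots $s_1,s_2$ with $s_2\notin\{s_1,\bar s_1\}$. Let $C_1,C_2$ be the components of $C$ that contain them. Then $x(p)^\top\eta\,x(q)=0$ identically on $C_1\times C_2$, for every $\eta\in L$. In particular, $C_1\ne C_2$.
\end{Cor}

\begin{proof}
The simple roots $s_1,s_2$ extend to holomorphic functions of $\ell$ in the complex affine plane $\tr\ell=1$. The map $\ell\mapsto(s_1,s_2)$ is locally injective, since $\ell$ is the intersection of two distinct tangent lines. So it is open.

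By Proposition \ref{prop:key}, $x(s_1)^\top\ell\,x(s_2)$ vanishes for all nearby real $\ell$, and hence for all nearby complex $\ell$. By analytic continuation,
\[
x(p)^\top\bigl(\gamma(p)\times\gamma(q)\bigr)x(q)=0\quad\text{on }C_1\times C_2 .
\]
Trivially $x(p)^\top\xi(p)x(q)=x(p)^\top\xi(q)x(q)=0$. For generic $(p,q)$, both $\gamma(p)(\xi(q))$ and $\gamma(q)(\xi(p))$ are nonzero. Then $\xi(p)$, $\xi(q)$ and $\gamma(p)\times\gamma(q)$ form a basis of $L\otimes\C$. This proves the identity.

If $C_1=C_2$, the identity fails for $\eta=I$ at a generic real point $p=q$.
\end{proof}

\subsection{Monodromy of the Tangent Lines}

\begin{Prop}\label{prop:mono}
Suppose that $L$ has only one boundary factor $f$, and that $\deg f\ge3$. Then every $\ell\in K^\circ\setminus\Sigma$ has principal roots $s_1,s_2$ with $s_2\notin\{s_1,\bar s_1\}$.
\end{Prop}

\begin{proof}
Here $C$ is connected. Let $\Omega_0$ be the union of the principal components. It is invariant under conjugation, and it covers $K^\circ\setminus\Sigma$ with a constant number of sheets. Suppose that this number is two. Let $Z$ be the closure of $\Omega_0$ in $C$. We show that $Z$ has only finitely many boundary points.

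Let $s\in Z\setminus\Omega_0$ be the limit of points $s_\nu\in\Omega_0$. We may assume that $\pi(s_\nu)$ converges to some $\ell_0$, and then $s$ is a root of $\ell_0$. Since $\Omega_0$ is closed in $\Omega'$, we have $\ell_0\in\Sigma\cup\partial K$.

Because $f$ is the only boundary factor, all but finitely many rays of $\partial K$ have the form $\xi(t)$ with $t$ good. So, after discarding finitely many $s$, we may assume that $\ell_0$ represents such a $\xi(t)$. By \eqref{eq:curv}, $t$ is a double root of $\ell_0$. Hence $\pi(s_\nu)$ has two roots that tend to $t$. They are principal by Lemma \ref{lem:cover}(iii). There are only two principal roots, so $s_\nu$ is one of them and $s=t$. But $t$ is an interior point of $Z$, by Lemma \ref{lem:cover}(iii) again.

Thus the boundary of $Z$ is finite. Removing a finite set does not disconnect $C$, and $Z$ has interior points, so $Z=C$. A nonprincipal component of $\Omega'$ would be an open set disjoint from $Z$. So there is none, and the dual curve has degree two. By biduality $f$ is quadratic, a contradiction.
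\end{proof}

\section{Classification Results}

\subsection{Irreducible Boundary}

\begin{Thm}\label{thm:main}
Let $L$ be a structure with $\dim L\ge2$ that has only one boundary factor. Then $L$ is an SOS structure if and only if $\dim L=3$ and $K$ is circular.
\end{Thm}

\begin{proof}
Sufficiency is Proposition \ref{prop:easy}(iii). Let $L$ be an SOS structure with boundary factor $f$. By Theorem \ref{thm:local}(ii), $f$ is ternary.

The form $f$ vanishes on $\partial K$ and nowhere in the interior of $K$. So $K$ is the closure of a component of $\{f\ne0\}$. Since $K$ contains no line, $f$ is not constant along any direction of $L$. Hence $\dim L\le3$ and $\deg f\ge2$. A two-dimensional structure has two boundary factors, so $\dim L=3$.

If $\deg f\ge3$, Proposition \ref{prop:mono} contradicts Corollary \ref{cor:orth}. So $f$ is an irreducible quadratic form, and $K$ is circular.
\end{proof}

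\begin{Cor}\label{cor:generic}
\begin{enumerate}
\item[(i)] A structure $L\subset\Sy^m$ on which the determinant is irreducible is an SOS structure if and only if $m\le2$.
\item[(ii)] A generic structure of dimension $d$ in $\Sy^m$ is an SOS structure if and only if $m\le2$ or $d\le2$.
\end{enumerate}
\end{Cor}

\begin{proof}
(i) If $\dim L=1$, irreducibility forces $m=1$. Otherwise the determinant is the only boundary factor. If $L$ is an SOS structure, Theorem \ref{thm:main} shows that this factor has degree two, so $m=2$. The converse is Calder\'on's theorem.

(ii) The determinant is irreducible on $\Sy^m$. By Bertini's theorem it remains so on a generic subspace of dimension $d\ge3$. Now use (i) and Proposition \ref{prop:easy}.
\end{proof}

\subsection{Reducible Boundary}

A real form $f$ is \textbf{hyperbolic} with respect to $e$ if $f(e)\ne0$ and $t\mapsto f(\xi+te)$ has only real roots for every real $\xi$. The Helton--Vinnikov theorem \cite{HV07} states that a hyperbolic form in three variables with $f(e)=1$ is the determinant of a real symmetric linear pencil whose value at $e$ is $I$.

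\begin{Thm}\label{thm:factors}
Up to scaling, linear changes of variables and deletion of unused variables, the boundary factors of SOS structures are exactly the irreducible hyperbolic forms in at most three variables.
\end{Thm}

\begin{proof}
Every factor of $\det|_L$ is hyperbolic with respect to $I$. The boundary factors of an SOS structure are ternary by Theorem \ref{thm:local}(ii).

For the converse, linear forms occur in diagonal structures. Let $f$ be irreducible and hyperbolic of degree at least two. By the Helton--Vinnikov theorem, we may assume that $f=\det|_L$ for a three-dimensional structure $L$. Choose a regular point $\xi_0$ of trace one, and take $\delta$ from Theorem \ref{thm:local}(i).

In the plane $\tr\xi=1$, take a triangle that contains $\xi_0$ in its interior and lies within distance $\delta$ of $\xi_0$. Write the cone over it as $\{l_1,l_2,l_3\ge0\}$ with linear forms $l_i$. Put
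\[
L'=\{\xi\oplus\diag(l_1(\xi),l_2(\xi),l_3(\xi)):\xi\in L\}.
\]
This is a structure, and $f$ is one of its boundary factors.

A PSD form with structure $L'$ is the sum of a diagonal part, which is SOS, and a PSD form $x^\top b(y)x$ with $b(y)$ in the cone over the triangle. Change the variables $y$ linearly, and discard those that do not occur, so that $\tr b(y)=|y|^2$. Then \eqref{eq:near} holds, and this part is SOS too.
\end{proof}

When $\deg f\ge3$, the structure $L'$ is not covered by Proposition \ref{prop:easy}, since all boundary factors there have degree at most two.

\begin{Thm}\label{thm:split}
Let $L$ be an SOS structure.
\begin{enumerate}
\item[(i)] If $\xi_1,\xi_2$ are regular points on different boundary factors, then $x_1^\top\eta\,x_2=0$ for all $x_j\in\ker\xi_j$ and all $\eta\in L$.
\item[(ii)] Suppose that $\det|_L=\prod_jf_j^{k_j}$, where the $f_j$ are distinct boundary factors. Then $L$ is congruent to a space of block diagonal matrices whose $j$th block has determinant proportional to $f_j^{k_j}$.
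\end{enumerate}
\end{Thm}

\begin{proof}
(i) The positive definite elements span $L$. By congruence it is therefore enough to treat $\eta=I$. The span $L'$ of $\xi_1,\xi_2,I$ is an SOS structure. In it, $\xi_1$ and $\xi_2$ are regular points on different boundary factors.

Suppose that one of these factors, say the first, is linear. By Section 2.2, $x_1$ is an eigenvector of $\xi_2$. Its eigenvalue is nonzero, because $\xi_2$ does not lie on that factor. Hence $x_1^\top x_2=0$.

Otherwise $\dim L'=3$. Apply Section 4 to the two factors, with kernel sections through $x_1$ and $x_2$. Every $\ell\in K^\circ\setminus\Sigma$ has a principal root on each of the two components of $C$. Corollary \ref{cor:orth} gives $x_1^\top x_2=0$.

(ii) Let $E_j$ be the span of the kernels at the regular points on $f_j$. By (i), the spaces $E_j$ are pairwise orthogonal with respect to every element of $L$. By Zariski density, $E_j$ contains the kernel of every real matrix of corank $k_j$ on $\{f_j=0\}$.

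For generic $\xi\in L$, the polynomial $f_j(\xi-tI)$ has $\deg f_j$ distinct roots. Each is an eigenvalue of $\xi$ of multiplicity $k_j$, and its eigenspace lies in $E_j$. So $\dim E_j\ge k_j\deg f_j$. These lower bounds add up to $m$. Hence $\R^m=\bigoplus E_j$, and the block on $E_j$ has the stated determinant.
\end{proof}

\subsection{Illustrative Special Cases}

\subsubsection{Three Ternary Quadrics}

Let $L$ be spanned by the matrices of $x_1^2+x_2^2+x_3^2$, $x_1^2$ and $2x_2(x_1+x_3)$. In the corresponding coordinates,
\[
\det|_L=u_1(u_0^2-u_2^2)+u_0(u_0^2-2u_2^2).
\]
This form is linear in $u_1$ with coprime coefficients, so it is irreducible. By Corollary \ref{cor:generic}, there are $n$ and quadratic forms $F_0,F_1,F_2$ on $\R^n$ for which
\[
(x_1^2+x_2^2+x_3^2)F_0(y)+x_1^2F_1(y)+2x_2(x_1+x_3)F_2(y)
\]
is PSD but not SOS. By Theorem \ref{thm:local}(i), no such form satisfies \eqref{eq:near} for a regular point $\xi_0$ and small enough $\delta$.

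\subsubsection{A Polyhedral Cone}

For reducible boundaries, the cone alone does not decide the question. Write the form of Lemma \ref{lem:example} as $x^\top b(y)x$, with structure $L_0$ spanned by the matrices of $x_0^2$, $x_0x_1$, $x_0x_2$ and $x_1^2+x_2^2$. The matrices $b(y)$ with $|y|=1$ form a compact subset of the interior of the cone of $L_0$. Choose a full-dimensional polyhedral cone $\{l_1,\dots,l_r\ge0\}$ that contains this subset and is contained in the cone of $L_0$.

The two structures
\[
\{\diag(l_1(\xi),\dots,l_r(\xi)):\xi\in L_0\}\qquad\text{and}\qquad\{\xi\oplus\diag(l_1(\xi),\dots,l_r(\xi)):\xi\in L_0\}
\]
have the same cone. The first is an SOS structure. The second is not, since it admits a PSD form that restricts to $P_0$.

\section{Further Remarks}

The theorems of \cite{XCQ25,QCX26} concern spaces whose determinant is a product of linear forms. Corollary \ref{cor:generic} shows that some factorization is unavoidable: for $m\ge3$, an SOS structure must have reducible determinant. Theorem \ref{thm:main} shows that, apart from a single ray, Calder\'on's circular cone is the only cone with irreducible boundary that supports an SOS structure.

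We have not classified the SOS structures with several boundary factors. Theorems \ref{thm:factors} and \ref{thm:split} give necessary conditions. In dimension three, Corollary \ref{cor:orth} adds another: on each nonlinear boundary factor, the principal roots of a generic interior point must form a single conjugate pair. The last example shows that no criterion can depend on $K$ alone. It remains open whether every three-dimensional spectrahedral cone that satisfies this monodromy condition is the cone of \emph{some} SOS structure.

Finally, Proposition \ref{prop:key} relies on a compactness argument and gives no bound on $n$. For a nonternary boundary factor, $n=4$ suffices. For an irreducible three-dimensional structure with $m\ge3$, we do not know the least $n$ at which a PSD form fails to be SOS, or whether it can be bounded independently of $L$.

\end{document}
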